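# Variable selection in linear regression: A normalized maximum likelihood criterion that is consistent and efficient for nested models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized maximum likelihood (NML) criteria for Gaussian linear regression depend on the constraint that makes the normalizing integral finite. We ask whether some constraint gives both the consistency of BIC and the asymptotic efficiency of AIC. Rissanen's constraint does not. For nested models we construct a non-convex constraint that does, when the model order is encoded by a geometric law of ratio $\sqrt{2/e}$. With probability tending to one, the loss of the new criterion, in units of the unknown noise variance, is at most $1+\epsilon$ times the oracle risk plus $15\ln\ln n$. This holds for every full-rank design with $o(n/\ln n)$ regressors, provided that the signal-to-noise ratio is polynomially bounded and the mean squared bias of the largest model vanishes. The criterion is efficient when the oracle risk grows faster than $\ln\ln n$, and consistent for a fixed true order when the energy of the last true coefficient does. The same holds for a posterior mode whose priors, for orthonormal designs, do not depend on $n$. Two converse results cover all homogeneous constraints. On Gaussian signals with polynomially decaying variances, efficiency costs at least $\frac12\ln(e/2)$ nats per selected coefficient, which is what the new criterion pays. When two orthogonal lists of nested models compete, no such constraint is efficient for all signals.

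*Keywords:* Gaussian linear regression; Model selection; Normalized maximum likelihood; Ordered ellipsoidal constraint; Asymptotic efficiency

## 1. Introductory remarks and problem formulation

We consider least-squares regression with observations

$$\mathbf y=\boldsymbol\mu+\boldsymbol\varepsilon\in\mathbb R^n,\qquad \boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,\tau\mathbf I),\tag{1}$$

where $\boldsymbol\mu$ and $\tau>0$ are unknown. The regressor matrix $\mathbf X\in\mathbb R^{n\times m}$ is deterministic and has rank $m<n$. Its column space $\langle\mathbf X\rangle$ need not contain $\boldsymbol\mu$. Except in Section 4.2, the candidates are nested: model $k\in\{1,\dots,m\}$ uses the matrix $\mathbf X_k$ of the first $k$ columns. We write $\mathbf P_k$ for the orthogonal projection onto $\langle\mathbf X_k\rangle$, with $\mathbf P_0=\mathbf 0$, and $\mathrm{RSS}_k=\|\mathbf y-\mathbf P_k\mathbf y\|^2$. The density of $\mathcal N(0,v)$ is $\varphi(\cdot\,;v)$.

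The loss, the risk and the oracle risk are

$$\mathcal E(k)=\frac{\|\mathbf P_k\mathbf y-\boldsymbol\mu\|^2}{\tau},\qquad r(k)=k+\frac{\|\boldsymbol\mu-\mathbf P_k\boldsymbol\mu\|^2}{\tau},\qquad r^*=\min_{1\le k\le m}r(k).\tag{2}$$

A selection rule $\hat k$ is *efficient* along a sequence of problems if $\mathcal E(\hat k)/r^*\to1$ in probability. It is *consistent* if it finds the smallest correct model with probability tending to one. In asymptotic statements $m$, $\mathbf X$, $\boldsymbol\mu$ and $\tau$ may vary with $n$. Our positive results assume

$$m\ln n=o(n),\qquad \|\boldsymbol\mu\|^2/\tau\le n^{O(1)},\qquad \|\boldsymbol\mu-\mathbf P_m\boldsymbol\mu\|^2/\tau=o(n).\tag{3}$$

AIC [1] and Mallows' $C_p$ [17] are efficient when $r^*\to\infty$, but they are not consistent. BIC [19] is consistent, but in general not efficient [12,20,21]. It has been hoped that the minimum description length (MDL) principle [7] supplies a criterion with both properties. The natural candidate is the stochastic complexity (SC) of Rissanen [18], which is the NML code length computed under a constraint on the data. Liski and Liski [14] noticed that other constraints give other criteria. Giurcăneanu, Razavi and Liski [6] derived the formula for a general constraint and asked how its choice affects performance. Following Hansen and Yu [9,10], they attributed both consistency and efficiency to Rissanen's criterion [6, Section 4.1].

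Several ways of reconciling AIC and BIC are known. Some rules use the data to decide between an AIC-like and a BIC-like behaviour, and obtain both properties under regularity conditions [3,11,15]. These rules do not minimize a code length. The switch distribution [24] is a code that changes model within the data sequence. It is consistent and has optimal cumulative risk in many nonparametric problems. For two nested exponential families, its risk at a given sample size is within a factor of order $\ln\ln n$ of the minimax risk [23]. Bayes factors reproduce AIC, together with its inconsistency, when the priors are tuned to the sample size [5,22]. Fixed priors can give optimal contraction rates up to constants [4]. No consistent rule is minimax-rate optimal [25], so some remainder in an oracle inequality is unavoidable.

To our knowledge, neither an NML criterion nor a posterior mode under priors independent of $n$ has been proved to be consistent and efficient with the constant one. Our results are the following.

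(i) Section 2 shows that Rissanen's criterion is not efficient. For polynomially decaying coefficients its loss ratio tends to infinity.

(ii) Section 3 identifies $C_p$ exactly with a description length minimized over ordered ellipsoids. This leads to an NML criterion and a Bayesian criterion that have both properties.

(iii) Section 4 treats all homogeneous constraints at once. It determines the coding cost of efficiency, shows that nesting cannot simply be dropped, and shows that the remainder $\ln\ln n$ has the right order.

The proofs are in the appendices.

## 2. Parametric complexity with homogeneous constraints

### 2.1. General case

Write $\mathbf X=\mathbf U\mathbf R$, where $\mathbf U$ has orthonormal columns and $\mathbf R$ is upper triangular with positive diagonal. Put

$$\mathbf x=\mathbf U^\top\mathbf y,\qquad \boldsymbol\theta=\mathbf U^\top\boldsymbol\mu/\sqrt\tau .$$

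If $\mathbf R_k$ is the leading $k\times k$ block of $\mathbf R$, the least-squares estimate in model $k$ satisfies $\mathbf R_k\hat{\boldsymbol\beta}_k=\mathbf x_{1:k}$. A constraint on the estimate is therefore a constraint on $\mathbf x_{1:k}$.

**Definition 2.1.** A *homogeneous constraint* is a measurable function $\rho:\mathbb R^k\to[0,\infty)$ such that $\rho(c\mathbf v)=c^2\rho(\mathbf v)$ for $c>0$, and $\{\rho\le1\}$ has volume $\eta\in(0,\infty)$. Its *weight* is $w_k=2/(k\eta\rho^{k/2})$.

The weight is homogeneous of degree $-k$, and polar coordinates give

$$\int_{a\le\rho\le b}w_k=\int_{a\le\|\mathbf v\|^2\le b}w_k(\mathbf v)\,d\mathbf v=\ln\frac ba .\tag{4}$$

Conversely, a positive function with these properties is the weight of $\rho=w_k^{-2/k}$.

In this notation the general criterion of [6, Eqs. (21)–(22)] is

$$\mathrm{SC}(k)=L(k)-\ln w_k(\mathbf x_{1:k})-\ln N_k,\qquad N_k=\frac{\Gamma((n-k)/2)}{(\pi\,\mathrm{RSS}_k)^{(n-k)/2}} .\tag{5}$$

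Here $L(k)$ is the code length of the structure. The product $w_kN_k$ integrates to $\ln^2(b/a)$ over the data with $a\le\rho\le b$ and $a\le\mathrm{RSS}_k/n\le b$. As in [6], we omit this normalizing constant, which is common to all models. The selected order $\hat k$ is the smallest minimizer of the criterion.

The sets $\{\rho\le R\}$ are assumed convex in [6], but the normalization does not need convexity, and we do not require it. We do require homogeneity. It holds for all four constraints studied in [6], and it makes $\hat k$ independent of the unit of measurement.

### 2.2. Rissanen formula

The ellipsoidal constraint $\rho(\mathbf v)=\sum_jv_j^2/s_j$ has the weight

$$w_{k,\mathbf s}(\mathbf v)=\frac{\Gamma(k/2)}{(\pi\sum_jv_j^2/s_j)^{k/2}\prod_js_j^{1/2}}=\int_0^\infty\prod_{j\le k}\varphi(v_j;gs_j)\,\frac{dg}g .\tag{6}$$

Rissanen's criterion is the case $s_j\equiv1$. When $\mathbf X^\top\mathbf X=n\mathbf I$, it coincides with the two criteria of [14], by [6, Proposition 3.1].

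**Proposition 2.1.** *Let $\alpha>1/2$, $n^{1/(2\alpha)}\le m=o(n)$, $\boldsymbol\mu\in\langle\mathbf X\rangle$ and $\theta_j^2=nj^{-2\alpha}$. For Rissanen's criterion with any $L(k)=O(k)$, there is $c>0$ such that, with probability tending to one,*

$$\mathcal E(\hat k)/r^*\ge c(\ln n)^{1-1/(2\alpha)} .$$

Appendix A contains the proof. The sphere encodes every coefficient at one common scale, which the largest coefficients determine. A coefficient near the noise level then costs of order $\ln n$ nats, as it does under BIC.

## 3. Ordered ellipsoidal constraint

### 3.1. An exact identity for known noise variance

A coordinate of variance $u\tau$ is worth estimating when $u>2$. Encoding it with its own variance rather than with $\tau$ saves $(u-1-\ln u)/2$ nats on average. At $u=2$ the saving is

$$\lambda=\frac{1-\ln2}{2}=0.1534\ldots\tag{7}$$

This suggests $L(k)=\lambda k$, which up to a constant is the code length of the geometric law with ratio $\sqrt{2/e}$. The saving is not linear in $u$, so the suggestion concerns only signals whose energy decreases regularly. It becomes exact for all data when the variances of the code are required to be ordered.

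**Theorem 3.1.** *Fix $\mathbf y$ and $\tau>0$. For $0\le k\le m$, let $C^\tau(k)=\mathrm{RSS}_k/\tau+2k$ and*

$$\mathrm{DL}(k)=\lambda k+\min_{v_1\ge\dots\ge v_k\ge\tau}\Big\{-\sum_{j\le k}\ln\varphi(x_j;v_j)-\sum_{k<j\le m}\ln\varphi(x_j;\tau)\Big\}.$$

*Then $\mathrm{DL}$ and $C^\tau$ have the same minimizers, and*

$$\mathrm{DL}(k)-\min\mathrm{DL}\ \ge\ \frac\lambda2\,\big[C^\tau(k)-\min C^\tau\big].$$

The fixed choice $v_j\equiv2\tau$ is an instance of the calibration of George and Foster [5]. It ties the code to the noise level, which neither a homogeneous constraint nor a prior independent of $n$ can do. The theorem shows that the calibration survives optimization over all ordered variances. Such orderings have previously been used for shrinkage estimation [2,16].

### 3.2. Formulas for unknown noise variance

To obtain a code we must pay for the shape of the ellipsoid. Let

$$\nu(\delta)=\frac1{(e+\delta)\ln^2(e+\delta)},\qquad\delta\ge0,$$

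which is a probability density. Let $\delta_1,\delta_2,\dots$ be independent *drops*. With probability $(j+1)^{-2}$ the drop $\delta_j$ is drawn from $\nu$, and otherwise it is zero. Put $s_j=\exp(-\sum_{i<j}\delta_i)$.

The *ordered ellipsoidal constraint* is the constraint with weight $w_k^*=\mathbb E\,w_{k,\mathbf s}$. This weight satisfies (4) because each $w_{k,\mathbf s}$ does. The resulting criterion is

$$\mathrm{SC}_*(k)=\lambda k-\ln\mathbb E\,w_{k,\mathbf s}(\mathbf x_{1:k})-\ln N_k .\tag{8}$$

There is a Bayesian counterpart, built like the mixtures of $g$-priors in [13]. Give model $k$ prior probability proportional to $e^{-\lambda k}$, give $\tau$ the prior $d\tau/\tau$, and let

$$n^{-1/2}\mathbf R_k\boldsymbol\beta_k\sim\mathcal N\big(\mathbf 0,\ \tau g\,\mathrm{diag}(s_1,\dots,s_k)\big).$$

Here $\ln g$ is independent of $\mathbf s$ and has density $\nu(|\cdot|)/2$. When $\mathbf X^\top\mathbf X=n\mathbf I$, the prior on $\boldsymbol\beta_k$ does not involve $n$. The posterior mode minimizes

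$$\mathrm{SC}_B(k)=\lambda k-\ln\mathbb E\Big[\prod_{j\le k}u_j^{-1/2}\Big(\mathrm{RSS}_k+\sum_{j\le k}\frac{x_j^2}{u_j}\Big)^{-n/2}\Big],\qquad u_j=1+ngs_j .\tag{9}$$

### 3.3. Comparison with $C_p$ for individual data vectors

Assume $\mathrm{RSS}_m>0$, and put

$$\hat\tau=\mathrm{RSS}_m/n,\qquad F=\|\mathbf y\|^2/\hat\tau,\qquad C_p(k)=\mathrm{RSS}_k/\hat\tau+2k .$$

Let $k^\circ$ minimize $C_p$ over $\{1,\dots,m\}$.

The NML code, unlike the Bayesian one, can profit from final coordinates that fall below the noise level. We measure this effect by

$$\omega_t(k)=\int_0^t\max_{1\le l\le k}\Big((l+1)v-\sum_{k-l<j\le k}x_j^2\Big)_+\frac{dv}{v^2}\tag{10}$$

for $\mathrm{SC}_*$, and we set $\omega_t\equiv0$ for $\mathrm{SC}_B$.

**Theorem 3.2.** *For every $\epsilon>0$ there are $c,C>0$, depending only on $\epsilon$, with the following property. Let $\hat k$ minimize $\mathrm{SC}_*$ or $\mathrm{SC}_B$. If $m\ln F+\max_k\omega_{\hat\tau}(k)\le cn$, then*

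$$C_p(\hat k)\le C_p(k^\circ)+\epsilon(\hat k+k^\circ)+14\ln\ln F+7\omega_{\hat\tau}(\hat k)+C .\tag{11}$$

No distribution is assumed for $\mathbf y$ here. Under (1) and (3), the term $\omega_{\hat\tau}(\hat k)$ is negligible, by Lemma B.4.

### 3.4. Consistency and efficiency

**Theorem 3.3.** *Assume (1) and (3), and let $\hat k$ minimize $\mathrm{SC}_*$ or $\mathrm{SC}_B$.*

(a) *For every $\epsilon>0$, with probability tending to one,*

$$\mathcal E(\hat k)\le(1+\epsilon)r^*+15\ln\ln n .\tag{12}$$

*If $r^*/\ln\ln n\to\infty$, then both $\mathcal E(\hat k)/r^*$ and $\mathcal E(\hat k)/\min_k\mathcal E(k)$ tend to one in probability.*

(b) *If $\boldsymbol\mu\in\langle\mathbf X_{k_0}\rangle$ for a fixed $k_0\ge1$, and $\theta_{k_0}^2/\ln\ln n\to\infty$, then $\mathbb P(\hat k=k_0)\to1$.*

Theorems 3.1–3.3 are proved in Appendix B.

Part (a) does not require the true coefficients to be ordered or to decay regularly. Since $r^*$ is at least the number of indices with $\theta_j^2\ge1$, it covers polynomial and exponential decay alike. The condition in (b) holds, for example, when the true regression coefficients and $\tau$ are fixed, the last coefficient is non-zero, and $\mathbf X_{k_0}^\top\mathbf X_{k_0}/n$ has a positive definite limit.

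## 4. Limits for arbitrary homogeneous constraints

The results of this section are proved in Appendix C. By scale invariance we take $\tau=1$.

### 4.1. The coding cost of efficiency

Let $\alpha>1/2$, $K=n^{1/(2\alpha)}$ and $2K\le m=o(n/\ln n)$. Consider the random mean in $\langle\mathbf X\rangle$ whose coordinates $\theta_j\sim\mathcal N(0,nj^{-2\alpha})$ are independent. If $p_k$ is the resulting density of $\mathbf x_{1:k}$, then

$$W(k)=L(k)-\ln w_k(\mathbf x_{1:k})+\ln p_k(\mathbf x_{1:k})$$

is what criterion (5) spends on the structure and the coefficients beyond the ideal code for this source.

**Theorem 4.1.** *Let the homogeneous constraints and $L(k)\ge0$ in (5) be arbitrary; they may depend on $n$ and $\mathbf X$. Suppose that the criterion is efficient along every sequence of means in $\langle\mathbf X\rangle$ with $\|\boldsymbol\mu\|^2\le n^2$ and $r^*\ge\sqrt K$. Then, for the source above:*

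(a) *$\hat k/K\to1$ in probability, and $W(\hat k)\ge(\lambda-o_P(1))\hat k$.*

(b) *If $w_k=w_k^*$ and $L(k)=\lambda'k$ for a constant $\lambda'$, then $\lambda'=\lambda$ and $W(\hat k)=(\lambda+o_P(1))\hat k$.*

By Theorem 3.3, $\mathrm{SC}_*$ satisfies the hypothesis. The least cost of efficiency is therefore exactly $\lambda$ nats, or about $0.22$ bits, per selected coefficient. In particular, a criterion whose code for the coefficients is asymptotically ideal cannot be efficient.

### 4.2. Two competing lists of models

Let $\mathbf X$ have $6K$ orthogonal columns, split into two lists of length $3K$. The candidates $\gamma$ are the non-empty initial segments of either list. Formulas (2) and (5) extend to them with the coordinates $\mathbf x_\gamma$ in place of $\mathbf x_{1:k}$.

**Theorem 4.2.** *Let $K\to\infty$ and $K=o(n)$. For any homogeneous constraints and any $L(\gamma)$, which may depend on $n$ and $\mathbf X$, there is a sequence of means in $\langle\mathbf X\rangle$ with $\|\boldsymbol\mu\|^2\le13K$ and $r^*\ge4K$ along which the criterion is not efficient.*

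The $C_p$ rule is efficient for this family, so the obstacle lies in the form (5) of the criterion.

### 4.3. The remainder term

**Proposition 4.3.** *Consider nested models with $m\ge2$. Suppose that the weights $w_k$ and the finite lengths $L(k)$ depend only on $k$, and that $\sum_ke^{-L(k)}<\infty$. Along a subsequence of sample sizes there are means in $\langle\mathbf X_2\rangle$ with $\|\boldsymbol\mu\|^2\le5n$ such that*

$$r^*\le2,\qquad \mathbb P\big(\mathcal E(\hat k)\ge\tfrac12\ln\ln n\big)\to1 .$$

The criterion $\mathrm{SC}_*$ belongs to this class, so the remainder in (12) has the smallest order possible within it. The same order occurs in [8,23].

## 5. Conclusions

For nested models under (3), the choice of constraint decides whether an NML criterion can combine the strengths of AIC and BIC. We found that: (a) Rissanen's constraint can lose an unbounded factor; (b) the ordered ellipsoidal constraint, with $L(k)=\lambda k$, gives consistency and efficiency above the level $\ln\ln n$; (c) an ordinary posterior mode does the same; (d) on the sources of Section 4.1, every efficient homogeneous criterion gives up at least $\lambda$ nats per coefficient; (e) with two competing lists, no homogeneous constraint gives efficiency for all signals.

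The constants in (11) and (12) have not been optimized, and we make no claim about small samples. We have not determined how close convex constraints can come to (12).

## Appendix A. Auxiliary results and proof of Proposition 2.1

In probabilistic arguments we take $\tau=1$, so that $x_j=\theta_j+\xi_j$ with independent standard normal $\xi_j$. The positive constants $c,C$ may change from line to line. A term $O_P(1)$ may depend on $\epsilon$, but not on $k$.

*Result 1.* For every $\epsilon>0$, simultaneously for all $k$,

$$\Big|\sum_{j\le k}(\xi_j^2-1)\Big|\le\epsilon k+O_P(1),\qquad\Big|\sum_{k<j\le m}\theta_j\xi_j\Big|\le\epsilon\sum_{k<j\le m}\theta_j^2+O_P(1).\tag{A.1}$$

The first bound follows from the strong law. The second is the maximal inequality for the martingales $\exp(\pm2\epsilon\sum\theta_j\xi_j-2\epsilon^2\sum\theta_j^2)$, run backwards from $m$. The first sum equals $\mathcal E(k)-r(k)$, so

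$$|\mathcal E(k)-r(k)|\le\epsilon\,r(k)+O_P(1).\tag{A.2}$$

*Result 2.* Let $K=o(n)$. Suppose that two models have sizes $k,k'=O(K)$, that $\mathrm{RSS}_{k'}/n\to1$, and that $\mathrm{RSS}_{k'}-\mathrm{RSS}_k=O(K)$. Then

$$\ln\frac{N_k}{N_{k'}}=\frac{\mathrm{RSS}_{k'}-\mathrm{RSS}_k}2+\frac{k-k'}2\ln(2\pi)+o(K).\tag{A.3}$$

Indeed, the Gamma factors contribute $-\frac{k-k'}2\ln\frac n2+o(K)$. The remaining factors contribute

$$\frac{k-k'}2\ln(\pi\,\mathrm{RSS}_{k'})-\frac{n-k}2\ln\frac{\mathrm{RSS}_k}{\mathrm{RSS}_{k'}},$$

and we expand the last logarithm. The models need not be nested.

**Proof of Proposition 2.1.** Put $k_1=\lceil(n/\ln n)^{1/(2\alpha)}\rceil$, so that $nk_1^{1-2\alpha}$ has the order of $k_1\ln n$. With probability tending to one, $\mathrm{RSS}_k$ and $\|\mathbf x_{1:k}\|^2$ lie in $[cn,Cn]$ for all $k$, and $\sum_{j\le k}\xi_j^2\le2k$ for all $k\ge k_1$. On this event Stirling's formula gives

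$$2\,\mathrm{SC}(k)=n\ln\mathrm{RSS}_k+k\ln(n/k)+O(k+\ln n)+\text{const}.$$

If $\hat k>k_1$, then

$$n\ln\frac{\mathrm{RSS}_{k_1}}{\mathrm{RSS}_{\hat k}}\le C\sum_{k_1<j\le\hat k}x_j^2\le C(k_1\ln n+\hat k).$$

Hence $\mathrm{SC}(\hat k)\le\mathrm{SC}(k_1)$ implies $\hat k\ln(n/\hat k)\le C(k_1\ln n+\hat k)$. Since $\hat k=o(n)$, the last term can be absorbed. It follows first that $\hat k\le Ck_1\ln n$, then that $\ln(n/\hat k)\ge c\ln n$, and finally that $\hat k\le Ck_1$.

The bias alone now gives $\mathcal E(\hat k)\ge cnk_1^{1-2\alpha}\ge ck_1\ln n$. On the other hand, $r^*\le r(\lfloor n^{1/(2\alpha)}\rfloor)\le Cn^{1/(2\alpha)}$. □

## Appendix B. Proofs of the results in Section 3

Fix $t>0$ and put $z_j=x_j/\sqrt t$. For $u_1\ge\dots\ge u_k>0$ define

$$S_t(k)=\sum_{j\le k}(z_j^2-2),\qquad G_t(k,\mathbf u)=\sum_{j\le k}\Big[z_j^2\Big(1-\frac1{u_j}\Big)-\ln u_j-2\lambda\Big].$$

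We omit the index $t$ when it is fixed, and write $\vee$ and $\wedge$ for maximum and minimum.

**Lemma B.1.** *Let $0\le k,k'\le m$ and $u_1\ge\dots\ge u_k\ge1$. Define $u_j'=u_j\vee2$ for $j\le k\wedge k'$, and $u_j'=2$ for $k<j\le k'$. If $\zeta\ge0$ and $S(j)\le S(k')+\zeta$ for $0\le j\le k$, then*

$$G(k',\mathbf u')-G(k,\mathbf u)\ge\lambda[S(k')-S(k)]-\zeta .$$

**Proof.** Because $2\lambda=1-\ln2$, each summand of $G$ can be written as

$$\Big(1-\frac1u\Big)(z^2-2)-D(u),\qquad D(u)=\frac2u-1-\ln\frac2u=\int_u^2\frac{2-v}{v^2}\,dv\ge0 .$$

Let $k_v=\#\{j\le k:u_j>v\}$. Since $\mathbf u$ is ordered,

$$G(k,\mathbf u)=\int_1^\infty S(k_v)\frac{dv}{v^2}-\sum_{j\le k}D(u_j).$$

The corresponding count for $\mathbf u'$ is $k'$ when $v<2$, and $k_v\wedge k'$ when $v\ge2$. Moreover,

$$\sum_jD(u_j)-\sum_jD(u_j')\ge\sum_{u_j\le2}D(u_j)=\int_1^2(2-v)(k-k_v)\frac{dv}{v^2}.$$

The difference $G(k',\mathbf u')-G(k,\mathbf u)$ is therefore at least

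$$\int_1^2\big[S(k')-S(k_v)+(2-v)(k-k_v)\big]\frac{dv}{v^2}+\int_2^\infty\big[S(k_v\wedge k')-S(k_v)\big]\frac{dv}{v^2}.$$

The second bracket is at least $-\zeta$. For the first, combine

$$S(k_v)\le S(k)+2(k-k_v)\quad\text{and}\quad S(k_v)\le S(k')+\zeta$$

with the weights $1-v/2$ and $v/2$. The bracket is then at least $(1-v/2)[S(k')-S(k)]-\zeta$. Finally, $\int_1^2(1-v/2)v^{-2}\,dv=\lambda$. □

**Proof of Theorem 3.1.** Take $t=\tau$. Up to constants independent of $k$, we have $C^\tau(k)=-S(k)$ and $\mathrm{DL}(k)=-\frac12\max_{\mathbf u\ge1}G(k,\mathbf u)$. Apply Lemma B.1 with $\zeta=0$ and with $k'$ any minimizer of $C^\tau$. This shows that $k'$ minimizes $\mathrm{DL}$ and gives the stated inequality, which excludes all other minimizers. □

*A common representation.* Put $h_j=h_1-\sum_{i<j}\delta_i$ and $u_j=\psi(h_j)$, where:

- for $\mathrm{SC}_*$, $\psi(h)=2e^h$ and $h_1$ has Lebesgue measure;
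- for $\mathrm{SC}_B$, $\psi(h)=1+e^h$ and $h_1$ has density $\nu(|h_1-\ln n|)/2$.

In both cases $\psi(0)=2$ and $0<(\ln\psi)'\le1$. Let $\Pi$ be the product of the measure of $h_1$ and the law of the drops. By (6) and the Gamma integral, the exponential of minus the criterion equals, up to a factor independent of $k$,

$$M(k)=\int_0^\infty t^{-n/2}e^{-\|\mathbf y\|^2/(2t)}B_t(k)\,\frac{dt}t,\qquad B_t(k)=\int e^{G_t(k,\mathbf u)/2}\,d\Pi .\tag{B.1}$$

The next lemma bounds the prior cost of the replacement made in Lemma B.1. The large levels are kept, so at most one new drop has to be paid for.

**Lemma B.2.** *Let $e^H\ge n\vee\sum_jz_j^2$, $0\le a\le H$ and $k'\ge1$. Let $\mathbf u^{(i)}=(u_1,\dots,u_i,\psi(a),\dots,\psi(a))\in\mathbb R^{k'}$, and put*

$$J_0=e^{G(k',\mathbf u^{(0)})/2},\qquad J_i=\int_{h_i>a}e^{G(k',\mathbf u^{(i)})/2}\,d\Pi\quad(1\le i\le k').$$

*Then $\sum_{i=0}^{k'}J_i\le Ck'^4B(k')/\nu(H+1)$, with an absolute constant $C$.*

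**Proof.** Clearly $J_{k'}\le B(k')$. Let $1\le i<k'$. The integrand of $J_i$ is proportional to $\prod_{j\le i}u_j^{-1/2}e^{-z_j^2/(2u_j)}$.

On the set $H+d<h_i\le H+d+1$, where $d\ge1$ is an integer, subtract $d$ from $h_1$. The product $\prod u_j^{-1/2}$ grows by a factor of at least $(e^d/2)^{1/2}$. The product of the exponentials remains in $[e^{-1/2},1]$. The density of $h_1$ falls by a factor of at most $(1+d)^3$. Summing over $d$, we see that a fixed fraction of $J_i$ comes from $a<h_i\le H+1$.

Fix such $h_1,\dots,h_i$. We claim that $h_{i+1},\dots,h_{k'}$ all lie in $[a,a+1/k']$ with conditional probability at least $\nu(H+1)/(2k'^3)$. Note that $\prod_{j\ge1}(1-(j+1)^{-2})=1/2$. If $h_i\le a+1/k'$, it suffices that no further drop occurs. Otherwise it suffices that $\delta_i$ falls in a given subinterval of $(0,H+1]$ of length $1/k'$, and that no later drop occurs. This proves the claim.

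On this event $G(k',\mathbf u)\ge G(k',\mathbf u^{(i)})-1$. Indeed, raising a level can only increase $z_j^2(1-1/u_j)$, and each $\ln u_j$ rises by at most $1/k'$. Hence $J_i\le Ck'^3B(k')/\nu(H+1)$. The same bound holds for $i=0$, since the density of $h_1$ on $[a,a+1]$ is at least $\nu(H+1)/2$. □

We now deal with levels below one, which occur only for $\mathrm{SC}_*$. For $u<1$,

$$z^2(1-1/u)-\ln u=\int_u^1(v-z^2)\frac{dv}{v^2},\qquad-\ln u=\int_u^1v\,\frac{dv}{v^2}.$$

The set $\{j\le k:u_j<v\}$ is a final segment, and it is non-empty exactly when $u_k<v$. After rescaling $v$ in (10), we obtain $G_t(k,\mathbf u)-G_t(k,\mathbf u\vee1)-\ln(u_k\wedge1)\le\omega_t(k)$. Thus, for both criteria,

$$G_t(k,\mathbf u)\le G_t(k,\mathbf u\vee1)+\omega_t(k)+\ln(u_1\wedge1).\tag{B.2}$$

Definition (10) also gives

$$\omega_t(k)\le\omega_{t'}(k)+(k+1)\big(\ln(t/t')\big)_+ .\tag{B.3}$$

Let $k,k'\ge1$, and let $\zeta$ be as in Lemma B.1. Split $B_t(k)$ according to $i=\#\{j\le k\wedge k':h_j>0\}$. On each part apply (B.2), and then Lemma B.1 to $\mathbf u\vee1$. The resulting vector $\mathbf u'$ is the vector $\mathbf u^{(i)}$ of Lemma B.2 with $a=0$. For $i=0$ use $\int_{h_1\le0}(u_1\wedge1)^{1/2}d\Pi\le3$. We obtain

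$$2\ln\frac{B_t(k)}{B_t(k')}\le-\lambda[S_t(k')-S_t(k)]+\zeta+\omega_t(k)+8\ln k'-2\ln\nu(H+1)+C .\tag{B.4}$$

**Lemma B.3.** *For every $\epsilon\in(0,1/2)$ there is $c>0$ with the following property. If $m\ln F+\max_k\omega_{\hat\tau}(k)\le cn$, then for each $k'\in\{1,\dots,m\}$ there is $t$ such that*

$$|\hat\tau/t-1|\le\epsilon,\qquad B_t(\hat k)\ge B_t(k')/2 .$$

**Proof.** Rescale $\mathbf y$ so that $\hat\tau=1$. Then $\mathrm{RSS}_m=n$ and $\|\mathbf y\|^2=F\ge n$, so a small $c$ forces $n$ to be large. The integrand in (B.1) is

$$t^{-n/2}e^{-\mathrm{RSS}_k/(2t)}e^{-\lambda k}A_t(k),\qquad A_t(k)=\int\prod_{j\le k}u_j^{-1/2}e^{-z_j^2/(2u_j)}\,d\Pi .$$

For $\mathrm{SC}_B$ we have $A_t(k)\le1$. For $\mathrm{SC}_*$, translation of $h_1$ gives $A_t(k)=t^{k/2}A_1(k)$. By (B.2), the factors with $u_j<1$ have product at most $e^{\omega_1(k)/2}(u_1\wedge1)^{1/2}$. The other factors have product at most $(u_1\vee1)^{-1/2}$. Thus $A_1(k)\le4e^{\omega_1(k)/2}$.

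For a lower bound, keep only the paths with no drops and $\ln F\le h_1\le\ln F+1$. This gives $e^{-\lambda m}A_t(m)\ge e^{-Cm\ln F}$ for $t\ge1$. Integration over $[1,1+1/n]$ yields $M(m)\ge e^{-n/2-Cm\ln F}$.

Outside $I=\{t:|1/t-1|\le\epsilon\}$ we have $\ln t+1/t-1\ge c_\epsilon(1+|\ln t|)$. Since $\mathrm{RSS}_k\ge n$, the contribution of $t\notin I$ to $M(k)$ is at most $C\exp(-n/2-c_\epsilon n/4+\omega_1(k)/2)$. For small $c$ this is at most $M(m)/2\le M(\hat k)/2$. The contribution of $I$ to $M(\hat k)$ is therefore at least $M(\hat k)/2\ge M(k')/2$, and the assertion follows from (B.1). □

**Proof of Theorem 3.2.** Let $\hat\tau=1$, take $\epsilon$ small, and choose $t$ by Lemma B.3 with $k'=k^\circ$. Put $\Delta=C_p(\hat k)-C_p(k^\circ)=S_1(k^\circ)-S_1(\hat k)$. For all $j$,

$$S_t(j)-S_t(k^\circ)=t^{-1}[S_1(j)-S_1(k^\circ)]+2(j-k^\circ)(t^{-1}-1).$$

The bracket is non-positive for $j\ge1$ and at most $2$ for $j=0$. We may therefore take $\zeta=4+2\epsilon(\hat k+k^\circ)$ in (B.4), and

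$$S_t(k^\circ)-S_t(\hat k)\ge(1-\epsilon)\Delta-2\epsilon(\hat k+k^\circ).$$

With $H=\ln(2F)$ we have $-2\ln\nu(H+1)\le2.1\ln\ln F+C$. By (B.3) and (B.4),

$$\lambda(1-\epsilon)\Delta\le C\epsilon(\hat k+k^\circ)+\omega_1(\hat k)+8\ln k^\circ+2.1\ln\ln F+C .$$

Now use $1/\lambda<6.52$ and $8\ln k^\circ\le\epsilon k^\circ+C_\epsilon$, and rename $\epsilon$. □

**Lemma B.4.** *Under (1) with $\tau=1$, for every $\epsilon>0$ we have $\omega_1(k)\le\epsilon k+O_P(1)$, simultaneously for all $k$ and uniformly in $\boldsymbol\mu$.*

**Proof.** Assume $\epsilon\le1/8$. Whatever the mean, $\mathbb E\,e^{-\epsilon x_j^2/2}\le(1+\epsilon)^{-1/2}\le e^{-\epsilon(1-\epsilon)/2}$. Hence

$$\mathbb P\Big(\sum_{k-l<j\le k}x_j^2\le(1-\epsilon)l-b\Big)\le e^{-\epsilon b/2}.$$

Also $\mathbb P(x_k^2\le v)\le\sqrt v$. By a union bound, if $C$ is large and $b_k=C\ln(k+1)$, then with probability as close to one as desired,

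$$\sum_{k-l<j\le k}x_j^2\ge(1-\epsilon)l-b_k,\qquad x_k^2\ge\frac1{Ck^4}\qquad(1\le l\le k\le m).$$

Put $l_k=1+(1+b_k)/\epsilon$. For $v\le1-2\epsilon$, a term in (10) can be positive only if $l+1\le l_k$ and $vl_k>x_k^2$. These $v$ contribute at most $l_k\ln(Ck^4l_k)=O(\ln^2(k+1))$. The remaining $v$ contribute at most $4\epsilon(\epsilon k+b_k+1)$. The sum is at most $\epsilon k$ plus a constant. □

**Proof of Theorem 3.3.**

(a) By (3), $\hat\tau\to1$ in probability and $\ln F=O_P(\ln n)$. By Lemma B.4 and (B.3), $\omega_{\hat\tau}(k)\le2\epsilon k+O_P(1)$ with probability tending to one. Thus Theorem 3.2 applies with probability tending to one.

Up to a term independent of $k$,

$$\hat\tau C_p(k)=r(k)+2\sum_{k<j\le m}\theta_j\xi_j-\sum_{j\le k}(\xi_j^2-1)+2k(\hat\tau-1).$$

When $|\hat\tau-1|\le\epsilon$, (A.1) bounds the last three terms together by $3\epsilon r(k)+O_P(1)$ in absolute value. This gives first $r(k^\circ)\le(1+C\epsilon)r^*+O_P(1)$. Since $k\le r(k)$, inequality (11) then gives

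$$(1-C\epsilon)r(\hat k)\le(1+C\epsilon)r^*+14(1+\epsilon)\ln\ln n+O_P(1).$$

As $\epsilon$ is arbitrary, (A.2) yields (12) and both efficiency statements.

(b) If $\hat k<k_0$, then $\mathcal E(\hat k)\ge\theta_{k_0}^2$, while $r^*\le k_0$. By (12), this event has vanishing probability. To exclude $\hat k>k_0$, fix $\epsilon=1/100$. By Lemma B.3, it suffices to prove that $B_t(k)/B_t(k_0)\to0$ in probability, uniformly in $k>k_0$ and $|1/t-1|\le2\epsilon$.

The coordinates after $k_0$ are pure noise. Let $\tilde S$, $\tilde G$ and $\tilde\omega$ refer to the sequence $x_{k_0+2},x_{k_0+3},\dots$. By (A.1), Lemma B.4 and (B.3),

$$\tilde S_t(l)\le-l/2+O_P(1),\qquad\tilde\omega_t(l)\le4\epsilon l+O_P(1).$$

Apply (B.2) and Lemma B.1 with $k'=0$. Since $4\epsilon<\lambda/2$, we get $\tilde G_t(l,\mathbf u)\le O_P(1)$, uniformly in $l$, $t$ and ordered $\mathbf u$.

Both $z_{k_0+1}^2$ and its reciprocal are $O_P(1)$. This coordinate therefore contributes to $e^{G/2}$ a factor of at most $O_P(1)(1\wedge u_{k_0+1}^{-1/2})$. Consequently,

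$$B_t(k)\le O_P(1)\int\chi(h_{k_0})\,e^{G_t(k_0,\mathbf u)/2}\,d\Pi,\qquad\chi(h)=\mathbb E\big[1\wedge\psi(h-\delta_{k_0})^{-1/2}\big].\tag{B.5}$$

The function $\chi$ is at most one and decreases to zero as $h\to\infty$.

Fix $a\ge1$. The part of the integral with $h_{k_0}>a-1$ is at most $\chi(a-1)B_t(k_0)$. On the other part, $q=\psi(a)/u_{k_0}\ge3/2$. With probability tending to one, $z_{k_0}^2\ge2(k_0+1)\psi(a)$, and then

$$G(k_0,\mathbf u\vee\psi(a))-G(k_0,\mathbf u)\ge\frac{z_{k_0}^2(q-1)}{\psi(a)}-k_0\ln q\ge\frac{z_{k_0}^2}{4\psi(a)}+\ln q .$$

Here $\ln q\ge-\ln(u_1\wedge1)$, and $\int_{h_1\le a}(u_1\wedge1)^{1/2}d\Pi\le a+3$. Split according to the number of levels above $a$, and use Lemma B.2 with $k'=k_0$ and $H=O_P(\ln n)$. This part of the integral is at most

$$C_{a,k_0}\,\frac{\exp\big(-z_{k_0}^2/(8\psi(a))\big)}{\nu(H+1)}\,B_t(k_0)=o_P(1)\,B_t(k_0),$$

because $z_{k_0}^2/\ln\ln n\to\infty$ in probability. The factor $O_P(1)$ in (B.5) does not depend on $a$. Letting $n\to\infty$ and then $a\to\infty$ completes the proof. □

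## Appendix C. Proofs of the results in Section 4

If a criterion is efficient along every sequence of means chosen from given sets, the convergence is uniform over those sets. It then also holds for a random mean that belongs to them with probability tending to one. We use this in the next two proofs.

**Proof of Theorem 4.1.** The coordinates $x_j$ are independent with variances $u(j/K)$, where $u(s)=1+s^{-2\alpha}$. For $0<c\le1$ put

$$u_c(s)=1\vee\frac{2u(s)}{u(c)},\qquad x_j^c=x_j\sqrt{u_c(j/K)/u(j/K)} .$$

Keep the component of $\mathbf y$ orthogonal to $\langle\mathbf X\rangle$ unchanged. The new data follow (1) with independent $\theta_j\sim\mathcal N(0,u_c(j/K)-1)$, and $c=1$ gives the original data. Let $\mathrm{SC}^c$ and $\hat k_c$ be the criterion and the selected order for these data.

By the law of large numbers,

$$K^{-1}\big[r(\lfloor sK\rfloor)-r(\lfloor cK\rfloor)\big]\to\int_c^s(2-u_c)$$

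in probability, locally uniformly in $s>0$ within the range of available orders. The limit is positive for $s\ne c$. For the extreme orders use $r(k)\ge k$, and $r(k)\ge r(\lfloor sK\rfloor)-sK$ when $k\le sK$. It follows that $r^*$ has order $K$, and that $r(k)/r^*\to1$ forces $k/K\to c$. Also $\|\boldsymbol\theta\|^2=O_P(n)$. Efficiency and (A.2) therefore give

$$\hat k_c/K\to c\quad\text{in probability}.\tag{C.1}$$

As long as $u(k/K)\ge u(c)/2$, the vector $\mathbf x^c_{1:k}$ is a scalar multiple of $\mathbf x_{1:k}$. By homogeneity, its excess code length relative to its own density is the same number $W(k)$. Put $\Phi(u)=(u-1-\ln u)/2$. For $k$ and $k'$ of order $K$ in this range, (A.3) and the law of large numbers give, uniformly,

$$\mathrm{SC}^c(k)-\mathrm{SC}^c(k')=W(k)-W(k')-K\int_{k'/K}^{k/K}\Phi(u_c)+o_P(K).$$

Let $c<c'\le1$ with $u(c')>u(c)/2$. Each of $\hat k_c$ and $\hat k_{c'}$ is at least as good as the other for its own data. With (C.1), this yields

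$$\int_c^{c'}\Phi(u_c)-o_P(1)\le\frac{W(\hat k_{c'})-W(\hat k_c)}K\le\int_c^{c'}\Phi(u_{c'})+o_P(1).$$

Fix $c_0\in(0,1)$ and sum over a finite partition of $[c_0,1]$. As the mesh tends to zero, both integrands tend uniformly to $\Phi(2)=\lambda$. Hence

$$W(\hat k_1)-W(\hat k_{c_0})=\lambda(1-c_0)K+o_P(K).\tag{C.2}$$

Next we use the no-hypercompression argument [7]. With probability tending to one, $1\le\|\mathbf x_{1:k}\|^2\le n^2$ for all $k$. By (4), the expectation of $w_k/p_k$ on this event is at most $2\ln n$. By Markov's inequality and a union bound, with probability tending to one,

$$W(k)-L(k)\ge-2\ln n\qquad(1\le k\le m).\tag{C.3}$$

Since $L\ge0$, part (a) follows from (C.1)–(C.3) on letting $c_0\to0$.

For (b), fix $\epsilon\in(0,1)$. Divide $\{1,\dots,m\}$ into blocks starting at $b_1=1$ and $b_{i+1}=\lfloor(1+\epsilon)b_i\rfloor+1$. There are $p=O_\epsilon(\ln n)$ blocks, and the numbers $d_i=\ln[u(b_i/K)/u(b_{i+1}/K)]$ are positive and bounded. In the formula $w_k^*=\int\prod_j\varphi(x_j;\psi(h_j))\,d\Pi$, keep only the paths for which:

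- $\ln[\psi(h_1)/u(1/K)]\in[\epsilon,2\epsilon]$;
- the drop between blocks $i$ and $i+1$ lies in $[d_i,d_i+\epsilon/p]$;
- there are no other drops.

These paths have mass at least $\exp(-C_\epsilon\ln^2n)$, and on them $1\le\psi(h_j)/u(j/K)\le e^{C\epsilon}$ for all $j$. Comparing the Gaussian densities gives

$$W(k)-L(k)\le C\epsilon k+C_\epsilon\ln^2n .$$

Together with (C.3), this shows that $W(k)=\lambda'k+o_P(K)$, uniformly for $k\le2K$. Now (C.1) and (C.2) force $\lambda'=\lambda$, and (b) follows. □

**Proof of Theorem 4.2.** Suppose that the criterion is efficient along all the sequences in the statement. We construct two coupled data sets.

In the first, the coordinates $x_j$ are independent centred Gaussians. The first $2K$ coordinates of list A have variance $3$, the first $K$ coordinates of list B have variance $4.05$, and all others have variance $1$. The second data set is obtained by multiplying all coordinates of A by $\sqrt{4/3}$, and all coordinates of B by $\sqrt{5.95/4.05}$. In both, the component orthogonal to $\langle\mathbf X\rangle$ is the same standard noise.

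Both data sets follow (1) with random means, and $\|\boldsymbol\mu\|^2/K$ tends to $7.05$ and to $12.22\ldots$, respectively. If $u_j$ is the variance of $x_j$, then uniformly in $\gamma$,

$$r(\gamma)=\|\boldsymbol\mu\|^2-\sum_{j\in\gamma}(u_j-2)+o_P(K).$$

In both data sets the variances after the two initial blocks are below $2$. In the first, the largest values of the sum are $2K$ in A and $2.05K$ in B. In the second, they are $4K$ in A and $3.95K$ in B. In particular, $r^*\ge4K$ with probability tending to one.

Efficiency now forces the first selected model $\hat\gamma_1$ to lie in B and to have size $K+o_P(K)$. Likewise, $\hat\gamma_2$ must lie in A and have size $2K+o_P(K)$.

By (A.3), up to a term common to all candidates,

$$-2\,\mathrm{SC}(\gamma)=\|\mathbf x_\gamma\|^2+2\ln w_\gamma(\mathbf x_\gamma)+|\gamma|\ln(2\pi)-2L(\gamma)+o_P(K).$$

We pass from the first data set to the second and use the homogeneity of $w_\gamma$. Up to $o_P(K)$, the right-hand side increases by

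$$K\Big(1.9-\ln\frac{5.95}{4.05}\Big)>1.51K\ \text{ for }\hat\gamma_1,\qquad 2K\Big(1-\ln\frac43\Big)<1.43K\ \text{ for }\hat\gamma_2 .$$

The model $\hat\gamma_1$ is at least as good as $\hat\gamma_2$ on the first data set. With probability tending to one it is therefore strictly better on the second, which contradicts the definition of $\hat\gamma_2$. □

**Proof of Proposition 4.3.** Put $T=\sqrt{\ln\ln n}$ and $K=\lfloor T^2\rfloor$. For $k\ge2$ let

$$\mathcal D_{n,k}=\Big\{\mathbf v\in\mathbb R^k:\ \tfrac14\le\|\mathbf v\|^2\le10,\ \ \tfrac34T\le\sqrt n\,v_2\le\tfrac54T\Big\},\qquad q_n=\sum_{k\ge2}e^{-L(k)}\int_{\mathcal D_{n,k}}w_k .$$

For each $k$, the sets with $n=4^i$ are disjoint once $i$ exceeds an absolute constant. By (4), $\sum_iq_{4^i}<\infty$. Hence $q_n\le1/\ln n$ along a subsequence, to which we restrict attention.

Let $\theta_1$ be uniform on $[\sqrt n,2\sqrt n]$, let $\theta_2=T$, and let all other coordinates of the mean vanish. Then $r^*\le2$. Let $\mathcal A$ be the event that $x_1>0$ and $\mathbf x_{1:k}/\sqrt n\in\mathcal D_{n,k}$ for $2\le k\le K\wedge m$. Its probability tends to one. By (A.3), uniformly in these $k$,

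$$e^{\mathrm{SC}(1)-\mathrm{SC}(k)}=e^{o_P(K)}Z_k,\qquad Z_k=\frac{e^{-L(k)}w_k(\mathbf x_{1:k})}{e^{-L(1)}w_1(x_1)\prod_{j=2}^k\varphi(x_j;1)} .$$

The density of $x_1$ is at most $n^{-1/2}$. On $\mathcal A$ we have $1/w_1(x_1)\le C\sqrt n$ and $\varphi(x_2-T;1)/\varphi(x_2;1)\le e^{3T^2/4}$. Since the measure $w_k(\mathbf v)\,d\mathbf v$ is invariant under dilations,

$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_kZ_k\Big]\le Ce^{3T^2/4}q_n\le C(\ln n)^{-1/4}.$$

As $e^{o_P(K)}=(\ln n)^{o_P(1)}$, with probability tending to one either $\hat k=1$ or $\hat k>K$. In the first case $\mathcal E(\hat k)\ge T^2$. In the second, $\mathcal E(\hat k)\ge\sum_{j\le K}\xi_j^2$, which exceeds $T^2/2$ with probability tending to one. By averaging, some deterministic choice of $\theta_1$ for each $n$ has the same property. □
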